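# Quantum Neural Networks Are Centered Wishart Processes, at an Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Anschuetz (2024) describes the loss of a randomly initialized quantum neural network as a Wishart process. It requires inputs of high purity, and we show that it can fail on the scale at which the loss fluctuates. We prove a corrected and stronger theorem, in which the limit is a *centered* Wishart process. It holds on the scale of the fluctuations, for every observable and all inputs, over the reals, complex numbers and quaternions. For an $\epsilon$-approximate $t$-design in dimension $N$, the error against smooth test functions is $O(1/N+1/t+\epsilon)$. No infinitely divisible model, and hence no other Wishart or Gaussian model, improves any of the three terms. The theorem extends to losses of any bounded degree in the random matrix. We also show that unitary designs reproduce the Haar distribution function of every expectation value to within $O(t^{-1/2}+\epsilon)$.

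## 1 Introduction

### 1.1 Motivation

Much of the theory of wide classical networks starts from their Gaussian process limit. For a quantum neural network (QNN), the object to be described is the loss
$$\ell(\rho)=\operatorname{Tr}(\rho\,UOU^\dagger),\tag{1}$$
where $\rho$ is an input state, $O$ is an observable and $U$ is a random $N\times N$ unitary. Gaussian limits are known for Pauli observables (García-Martín et al., 2023) and for some matchgate circuits (Jäger et al., 2026). They do not hold in general: if $\rho$ and $O$ have rank one, the limit is exponential.

Anschuetz (2024) gave a description intended to cover all cases. Let $O\succeq0$ have mean eigenvalue $\bar o$, and let $W$ be a Wishart matrix with $r=(\operatorname{Tr}O)^2/\operatorname{Tr}O^2$ degrees of freedom. The main theorem of that paper concerns $t$-designs with additive error $\epsilon_0$, inputs of purity $\Omega(N^{-0.999})$, and magnifications $\mathcal N=O(N^{0.99})$ under which the central moments stay bounded. It bounds the Lévy–Prokhorov distance between $\mathcal N\ell$ and $\mathcal N(\bar o/r)\operatorname{Tr}(\rho W)$ by
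$$O\left(\sqrt{\frac{\mathcal N\log N}{N^{1.001}}}+\frac{\log t}{\sqrt t}+\frac{\log\log(\mathcal N^{-t}\epsilon_0^{-1})}{\log(\mathcal N^{-t}\epsilon_0^{-1})}\right).\tag{2}$$

For a bounded observable the loss fluctuates by $O(N^{-1/2})$, and by $O(1/N)$ if the observable has rank one. Its shape is therefore visible only when $\mathcal N\gtrsim\sqrt N$, and sometimes only outside the permitted range.

Inside that range the statement needs a correction. Take a Haar unitary, a pure input, a projector $O$ of rank $N/2$, and $\mathcal N=\sqrt N$. Then $\ell$ has the $\mathrm{Beta}(N/2,N/2)$ law, while the proposed approximation is $\mathrm{Gamma}(N/2,1)/N$. After centering and magnification, these converge to Gaussians of variance $1/4$ and $1/2$ respectively.

Two recent works bear on the problem. Hung (2026) found the optimal Kolmogorov error of a design for one output probability, which is the case of rank-one $\rho$ and $O$. Cacciatori et al. (2026) evaluated the same polynomials of fixed degree on Haar and on Gaussian matrices, and compared their moments to within $O(1/N)$. In view of their work, we do not claim the qualitative limit for exactly Haar initialization as new.

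### 1.2 Contributions

We determine the optimal distributional error, jointly in $N$, $t$ and $\epsilon$, with no condition on the inputs or the observable.

| Reference | Losses | Initialization | Conclusion |
|---|---|---|---|
| García-Martín et al. (2023) | Pauli $O$, high purity | Haar | Gaussian limit |
| Anschuetz (2024) | purity $\Omega(N^{-0.999})$ | designs | Eq. (2), subject to the example above |
| Hung (2026) | rank-one $\rho$ and $O$ | designs | Kolmogorov error $\Theta(t^{-1/2}+\epsilon)$ for $t\le N$ |
| Cacciatori et al. (2026) | fixed degree | Haar | moments to within $O(1/N)$ |
| Theorems 1 and 3 | fixed degree, several inputs | designs | smooth error $\Theta(1/N+1/t+\epsilon)$ |
| Theorem 2 | all complex $\rho$ and $O$ | designs | Kolmogorov error $O(t^{-1/2}+\epsilon)$ |

The proof has two steps.

- **From Haar to Gaussian matrices.** We combine Gaussian interpolation with integration by parts on the group. The latter was used for linear statistics by Meckes (2008) and Chatterjee and Meckes (2008).
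- **From designs to Haar measure.** We build a partition of unity from low-degree polynomials, each localized near one value of the loss. The tools are Jackson's kernel and finite propagation speed for the wave equation (Cheeger et al., 1982).

Related to the second step are transport bounds for spherical designs with dimension-dependent constants (Borda and Cuenin, 2025), and a near-optimal moment-matching theorem for threshold functions of Gaussian polynomials (arXiv:2612.47788).

## 2 Preliminaries

### 2.1 Quantum Neural Networks

We use the Jordan algebraic setting of Anschuetz (2024), in which the loss is a sum over sectors:
$$\ell(\rho)=\sum_\alpha I_\alpha\operatorname{Tr}\big(\rho^\alpha U_\alpha O^\alpha U_\alpha^\dagger\big).\tag{3}$$
Sector $\alpha$ consists of the $N_\alpha\times N_\alpha$ Hermitian matrices over $\mathbb F_\alpha\in\{\mathbb R,\mathbb C,\mathbb H\}$, and $\beta_\alpha=\dim_{\mathbb R}\mathbb F_\alpha$. The $I_\alpha$ are positive constants. The $U_\alpha$ are independent orthogonal, unitary or symplectic matrices. Throughout, $\operatorname{Tr}$ is the real part of the trace.

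Parameterized gates that are independent of the $U_\alpha$ can be conditioned on and absorbed into $\rho$. We allow arbitrary Hermitian inputs, so our results also cover derivatives of the loss in those parameters.

### 2.2 Approximate Designs

We measure design error in the relative sense, as Hung (2026) does; the definition is in Appendix A. Exact $t$-designs have $\epsilon=0$. Over $\mathbb C$, the condition holds for the strong relative-error designs of Schuster et al. (2025). For $t<N/2$, an additive error $\epsilon_0$ gives $\epsilon\le N^{O(t)}\epsilon_0$. This factor is of the same kind as $\mathcal N^t$ in Eq. (2).

## 3 Harmonic Descriptions of Quantum Neural Networks

Since $UU^\dagger=I$, many polynomials agree with the loss on the group. They give different results when $U$ is replaced by a Gaussian matrix. We use the one whose coefficient tensors are traceless, and call it the *harmonic extension*.

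Write $A_0$ for the traceless part of $A$. For Eq. (3), the harmonic extension gives the **centered Wishart process**
$$\hat\ell(\rho)=\sum_\alpha I_\alpha\left[\bar o_\alpha\operatorname{Tr}\rho^\alpha+\frac{1}{\beta_\alpha N_\alpha}\operatorname{Tr}\big(\rho_0^\alpha X_\alpha O_0^\alpha X_\alpha^\dagger\big)\right].\tag{4}$$
All real components of all entries of the $N_\alpha\times N_\alpha$ matrices $X_\alpha$ are independent standard normals.

In each sector, $XO_0X^\dagger=\sum_o(o-\bar o)W_o$, with one independent Wishart matrix for each distinct eigenvalue $o$. The number of degrees of freedom of $W_o$ is the multiplicity of $o$. Thus Eq. (4) removes both traces and keeps the whole spectrum of $O$.

The same construction applies to losses of any degree $k$ in $U$. An example is a matchgate circuit, which acts through $\mathrm{SO}(N)$, measured with an even polynomial of degree $k$ in $N$ Majorana operators.

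## 4 Quantum Neural Networks Are Centered Wishart Processes

Let $\sigma$ be the standard deviation of the loss under Haar initialization. Formal versions of the following statements are in Appendix B.

**Theorem 1 (Loss distribution, informal).** *For any fixed number of inputs and sectors, the joint laws of $\ell/\sigma$ and $\hat\ell/\sigma$ differ on smooth test functions by*
$$O\Big(\frac1{\min_\alpha N_\alpha}+\frac1t+\epsilon\Big),$$
*uniformly over all inputs and observables. The same holds for losses of any bounded degree.*

For one sector of Eq. (3), we also obtain the Lévy–Prokhorov bound $O(N^{-1/3}+(\log t)^{3/2}/\sqrt t+\epsilon)$. If $O$ is bounded and $1/\sigma$ lies in the range allowed for $\mathcal N$ in Eq. (2), the exponent $3/2$ becomes $1$. At that magnification, the first term of Eq. (2) is larger than $N^{-0.2505}$.

**Theorem 2 (Distribution functions, informal).** *For every complex $\rho$ and $O$, the distribution function of Eq. (1) under a design is within $O(t^{-1/2}+\epsilon)$ of that under Haar measure. The latter is within $O(\log N/\sqrt N)$ of that of $\hat\ell(\rho)$.*

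**Theorem 3 (Optimality, informal).** *Each term in Theorem 1 is necessary, already for one pure input and a Pauli observable. This remains true if $\hat\ell$ is replaced by any infinitely divisible random variable.*

## 5 New Results in Landscape Theory

### 5.1 Gaussian Process Limits

Since Theorem 1 holds on the scale of the fluctuations, it decides when they are Gaussian.

**Corollary 4 (Gaussian limits, informal).** *A network with one sector has a Gaussian process limit if and only if, for every input,*
$$\frac{\|\rho_0\|_{\rm op}\|O_0\|_{\rm op}}{\|\rho_0\|_{\rm F}\|O_0\|_{\rm F}}\to0.$$

### 5.2 Global Minima

Under Haar initialization, our comparison remains useful for exponentially many inputs. It therefore reaches quantities that depend on the entire landscape.

**Corollary 5 (Global minimum, informal).** *With $p=o(N^{1/3}/\log N)$ trained parameters, the laws of $\min_\theta\ell$ and $\min_\theta\hat\ell$ are at Wasserstein distance $o(\sigma)$.*

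## 6 Conclusion

After centering, the Wishart description of QNNs holds for all inputs and observables, and its worst-case smooth error is known up to constants. Several questions remain open. Our design bounds have constants that depend on the number of inputs. We do not claim that the Lévy–Prokhorov exponent $1/3$ is optimal, and Theorem 2 is proved only over $\mathbb C$. We also do not count local minima, which requires control of densities.

**Reproducibility Statement.** Appendix A lists the definitions and the published facts that we use. Appendix B states the theorems, Appendix C derives the corollaries, and Appendix D proves the theorems.

## References

- S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1, 1994.
- E. R. Anschuetz. A unified theory of quantum neural network loss landscapes. arXiv:2408.11901, 2024.
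- Yu. Baryshnikov. GUEs and queues. *Probab. Theory Related Fields* 119, 2001.
- B. Borda and J.-C. Cuenin. Smoothing inequalities for transport metrics in compact spaces. arXiv:2510.21380, 2025.
- S. L. Cacciatori, T. Shioya, P. Ursino and S. Yokota. Gaussian pyramid limits of high-dimensional classical groups. arXiv:2612.03419, 2026.
- S. Chatterjee and E. Meckes. Multivariate normal approximation using exchangeable pairs. *ALEA* 4, 2008.
- J. Cheeger, M. Gromov and M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.* 17, 1982.
- V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41, 2013.
- D. García-Martín, M. Larocca and M. Cerezo. Quantum neural networks form Gaussian processes. arXiv:2305.09957, 2023.
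- R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants.* Springer, 2009.
- S.-H. Hung. Random quantum circuits beyond moment matching. arXiv:2610.02135, 2026.
- J. Jäger, P. Braccia, P. Bermejo, M. G. Algaba, D. García-Martín and M. Cerezo. Provable and scalable quantum Gaussian processes for quantum learning. arXiv:2605.00099, 2026.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
- E. Meckes. Linear functions on the classical matrix groups. *Trans. Amer. Math. Soc.* 360, 2008.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.
- *Near-optimal independence for fooling Gaussian PTFs.* arXiv:2612.47788.
- T. Schuster, F. Ma, A. Lombardi, F. Brandão and H.-Y. Huang. Strong random unitaries and fast scrambling. arXiv:2509.26310, 2025.
- G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

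## A Preliminaries for the Formal Statements

### A.1 Groups, Designs and Metrics

Fix one sector and put $n=\beta N$. Let $\mathbb M=\mathbb F^{N\times N}$, with real inner product $(A,B)=\operatorname{Tr}A^\dagger B$ and orthonormal basis $(E_e)$. Let $X$ be a standard Gaussian vector in $\mathbb M$.

Let $G$ be $\mathrm{SO}(N)$, $\mathrm U(N)$ or $\mathrm{Sp}(N)$. The manifold $\mathcal M=\sqrt n\,G\subset\mathbb M$ carries the induced metric, the Laplacian $\Delta_{\mathcal M}$ and the uniform law $\mu$. We write $Y=\sqrt n\,U$ for its points. The symbols $\nabla$ and $\Delta$ without subscript are Euclidean. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_q$ for the $L^q$ norm.

A real polynomial on $\mathbb M$ is *balanced* if it is invariant under $Z\mapsto-Z$ and, when $\mathbb F=\mathbb C$, under all phases. Eq. (1) is balanced of degree two. Balanced polynomials have the same law under Haar measure on $\mathrm U(N)$ and on $\mathrm{SU}(N)$.

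For $0\le\epsilon\le1$, a law $\nu$ on $\mathcal M$ is an *$\epsilon$-approximate $t$-design* if
$$|\mathbb E_\nu P^2-\mathbb E_\mu P^2|\le\epsilon\,\mathbb E_\mu P^2\tag{5}$$
for every balanced $P$ of degree at most $t$. On this subspace of $L^2(\mu)$, the symmetric form $\mathbb E_\nu PQ-\mathbb E_\mu PQ$ then has norm at most $\epsilon$. Evaluating it on $P-\mathbb E_\mu P$ and $1$ gives
$$|\mathbb E_\nu P-\mathbb E_\mu P|\le\epsilon\,(\operatorname{Var}_\mu P)^{1/2}.\tag{6}$$

For random vectors in $\mathbb R^m$, put
$$d_2(\xi,\xi')=\sup\big\{|\mathbb E\phi(\xi)-\mathbb E\phi(\xi')|:\ \phi\in C^2\text{ bounded},\ |\nabla\phi|\le1,\ |\nabla^2\phi|\le1\big\}.$$
The Lévy–Prokhorov distance $d_{\rm LP}$ is the infimum of those $\eta$ for which $\mathbb P(\xi\in A)\le\mathbb P(\xi'\in A^\eta)+\eta$ for all Borel $A$. Here $A^\eta$ is the $\eta$-neighborhood of $A$. On $\mathbb R$, we write $d_{\rm K}$ for the Kolmogorov distance and $W_1$ for the Wasserstein distance.

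We always assume $N\ge N_0(k)$, a constant depending only on the degree $k$. Constants $C$ may depend on $k$ and $m$. Constants $C_k$ depend on $k$ alone.

### A.2 Harmonic Polynomials

Regard $V=\mathbb F^N$ as $\mathbb R^n$. Let $\mathcal J$ consist of the $\beta$ orthogonal maps given by right multiplication by those of $1,\mathrm i,\mathrm j,\mathrm k$ that lie in $\mathbb F$. Then $\pm\mathcal J$ is a group, and $\mathbb M\subset\operatorname{End}V=V\otimes V$ is its commutant. The tensor inner product $\langle\cdot,\cdot\rangle$ equals $\beta(\cdot,\cdot)$ on $\mathbb M$. In real coordinates,
$$\sum_e(E_e)_{ab}(E_e)_{cd}=\sum_{J\in\mathcal J}J_{ac}J_{bd},\tag{7}$$
because both sides represent $\beta$ times the orthogonal projection onto $\mathbb M$.

Let $T_j\subset V^{\otimes j}$ be the space of *traceless* tensors: those annihilated by contracting any two slots with any $J\in\mathcal J$. This space is preserved by permuting slots and by applying an element of $\pm\mathcal J$ to one slot.

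View $Z^{\otimes j}$ as a tensor with $j$ row slots and $j$ column slots. A polynomial on $\mathbb M$ is *harmonic* of degree at most $k$ if it has the form
$$f(Z)=\sum_{j=0}^k\langle M_j,Z^{\otimes j}\rangle,\qquad M_j\in T_j\otimes T_j.$$
By Eq. (7), $\Delta f=0$. Projection onto $\mathbb M^{\otimes j}$ and symmetrization both preserve $T_j\otimes T_j$, so we take $M_j$ to be a symmetric element of $\mathbb M^{\otimes j}$. In Wick's formula, all pairings inside a single $M_j$ vanish. Hence
$$\mathbb Ef(X)=M_0,\qquad\operatorname{Var}f(X)=\sum_{j\ge1}j!\,\beta^j|M_j|^2.\tag{8}$$

### A.3 Standard Facts

**(F1) Invariant tensors** (Goodman and Wallach, 2009, Ch. 5). For $j<N$, the $G$-invariant tensors in $V^{\otimes j}$ are spanned by the tensors $e_\pi$ obtained by pairing the slots and placing an element of $\mathcal J$ on each pair. For odd $j$, only zero is invariant.

**(F2) Moment growth.** The law of an independent pair $(X,Y)$ with $Y\sim\mu$ satisfies a logarithmic Sobolev inequality with an absolute constant (Meckes, 2019, Ch. 5). Hence $\|F-\mathbb EF\|_q\le C\sqrt q\,\||\nabla F|\|_q$ for locally Lipschitz $F$ and $q\ge2$, with $C$ absolute (Aida and Stroock, 1994).

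**(F3) The Laplacian** (Goodman and Wallach, 2009). The space $L^2(\mu)$ is spanned by matrix coefficients of irreducible representations. Those of highest weight $\lambda$ are polynomials of degree at most $|\lambda|_1=\sum_i|\lambda_i|$. On them, $-n\Delta_{\mathcal M}$ acts by
$$\tfrac12\sum_{i\le N/2}\lambda_i(\lambda_i+N-2i),\qquad\sum_{i\le N}\lambda_i(\lambda_i+N+1-2i),\qquad\sum_{i\le N}\lambda_i(\lambda_i+2N+2-2i)$$
for $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ respectively.

**(F4) Finite propagation speed** (Cheeger et al., 1982). The operator $\cos(s\sqrt{-\Delta_{\mathcal M}})$ is a contraction of $L^2(\mu)$. It enlarges supports by a distance of at most $|s|$.

**(F5) Log-concavity.** Let $U$ be Haar on $\mathrm U(N)$, and let $O$ have simple spectrum. The eigenvalues of the leading principal submatrices of $UOU^\dagger$ are jointly uniform on a convex polytope (Baryshnikov, 2001). Log-concavity of laws is preserved by affine maps, convolutions and weak limits. A log-concave density on $\mathbb R$ with variance one is bounded by one (Lovász and Vempala, 2007, Sec. 5).

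## B Formal Statements of the Main Results

**Proposition 6 (Harmonic extension).** *Every polynomial $f$ of degree at most $k$ agrees on $\mathcal M$ with a unique harmonic polynomial $\hat f$ of degree at most $k$. Moreover, $\mathbb E\hat f(X)=\mathbb E_\mu f$ and $\operatorname{Var}\hat f(X)=(1+O_k(1/N))\operatorname{Var}_\mu f$.*

For Eq. (1), the extension is $\bar o\operatorname{Tr}\rho+n^{-1}\operatorname{Tr}(\rho_0ZO_0Z^\dagger)$. Indeed, its quadratic coefficient tensor is a multiple of $\rho_0\otimes O_0$. Both factors lie in $T_2$, since they are symmetric with trace zero and every $J\ne I$ in $\mathcal J$ is antisymmetric. This gives Eq. (4).

If $\rho_0$ and $O_0$ have eigenvalues $a_i$ and $b_j$, then for one input
$$\hat\ell-\mathbb E\hat\ell\overset{d}{=}\frac1n\sum_{i,j}a_ib_j\big(|X_{ij}|^2-\beta\big),\qquad\operatorname{Var}\hat\ell=\frac{2|\rho_0|^2|O_0|^2}{\beta N^2}.\tag{9}$$

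**Theorem 7 (Loss distribution).** *Let $t\ge k\ge2$. For each of finitely many sectors, let $f_\alpha:\mathbb M_\alpha\to\mathbb R^m$ be a balanced polynomial of degree at most $k$. Put*
$$\sigma_\alpha^2=\mathbb E_\mu|f_\alpha-\mathbb E_\mu f_\alpha|^2,\qquad\sigma^2=\sum_\alpha\sigma_\alpha^2,$$
*and assume $\sigma>0$. Draw the $Y_\alpha$ independently from $\epsilon$-approximate $t$-designs, and let the $X_\alpha$ be independent standard Gaussian matrices. Then $\ell=\sum_\alpha f_\alpha(Y_\alpha)$ and $\hat\ell=\sum_\alpha\hat f_\alpha(X_\alpha)$ satisfy*
$$d_2\Big(\frac\ell\sigma,\frac{\hat\ell}\sigma\Big)\le C\sum_\alpha\frac{\sigma_\alpha^2}{\sigma^2N_\alpha}+\frac Ct+\epsilon\sum_\alpha\frac{\sigma_\alpha}\sigma,\tag{10}$$
$$d_{\rm LP}\Big(\frac\ell\sigma,\frac{\hat\ell}\sigma\Big)\le C\sum_\alpha\Big(N_\alpha^{-1/3}+\frac{(\log t)^{(k+1)/2}}{\sqrt t}+\epsilon\Big).\tag{11}$$
*For Haar initialization only the first term of Eq. (10) is needed, and its constant does not depend on $m$.*

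The map $f\mapsto\hat f$ is linear. The theorem may therefore be applied after standardizing each input separately.

**Theorem 8 (Distribution functions).** *Let $\mathbb F=\mathbb C$, and let $\rho$ and $O$ be Hermitian. Let $\ell_\nu$ and $\ell_\mu$ denote Eq. (1) under an $\epsilon$-approximate $t$-design and under Haar measure. Then, with $C$ absolute,*
$$d_{\rm K}(\ell_\nu,\ell_\mu)\le\frac C{\sqrt t}+2\epsilon,\qquad d_{\rm K}(\ell_\mu,\hat\ell)\le\frac{C\log N}{\sqrt N}.$$

**Theorem 9 (Optimality).** *Let $\mathbb F=\mathbb C$, and let $N$ be even and sufficiently large. Let $\rho$ be a pure state, and let $O^2=I$ and $\operatorname{Tr}O=0$. For every $t\ge2$, every $\epsilon\in[0,1]$ and every infinitely divisible random variable $\xi$, some $\epsilon$-approximate $t$-design $\nu$ satisfies*
$$d_2(\ell_\nu/\sigma,\xi)\ge c\,(1/N+1/t+\epsilon),$$
*where $c>0$ is absolute.*

## C Formal Discussion of the Consequences

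### C.1 Gaussian Process Limits

**Corollary 10.** *Consider a sequence of networks as in Eq. (3), with a fixed number of inputs, each of Haar variance $\sigma(\rho)^2>0$. Assume that $\min_\alpha N_\alpha\to\infty$, that $t\to\infty$, and that $\epsilon^2$ times the number of sectors tends to zero. Assume also that the Haar correlation matrix converges. Then the losses, standardized by their Haar means and variances, converge to a Gaussian vector if and only if, for each input,*
$$\max_\alpha\frac{I_\alpha\|\rho_0^\alpha\|_{\rm op}\|O_0^\alpha\|_{\rm op}}{N_\alpha\,\sigma(\rho)}\to0.$$

*Proof.* By Theorem 7 we may replace $\ell$ by $\hat\ell$. By Proposition 6 this preserves the limiting covariance. By Eq. (9), each standardized coordinate has the form $\sum_ic_i(g_i^2-1)$, with independent standard normals $g_i$ and $2\sum_ic_i^2\to1$. The displayed quantity equals $\max_i|c_i|$ up to a factor of four.

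Moments of each order are bounded, and the fourth cumulant is $48\sum_ic_i^4$. A Gaussian limit therefore forces $\max_i|c_i|\to0$.

Conversely, assume the condition. Every fixed linear combination of the coordinates is then a centered Gaussian quadratic form with convergent variance and vanishing operator norm. Its cumulants of order at least three tend to zero, and the Cramér–Wold theorem applies. ∎

### C.2 Global Minima

**Corollary 11.** *Consider one sector with $U$ Haar. For $\theta\in[0,2\pi]^p$, let $V_\theta=\prod_{i=1}^pg_ie^{\theta_iA_i}$, where $g_i\in G$ and the $A_i$ are anti-Hermitian with $\|A_i\|_{\rm op}\le1$. Put $\rho_\theta=V_\theta^\dagger\rho V_\theta$ and $\sigma^2=\operatorname{Var}\ell(\rho)$. Then, with $C$ absolute,*
$$W_1\Big(\min_\theta\ell(\rho_\theta),\min_\theta\hat\ell(\rho_\theta)\Big)\le C\sigma\frac{(p\log(pN))^{3/2}}{\sqrt N}.$$

*Proof.* All constants in this proof are absolute. Scale so that $\sigma=1$. Then $|\rho_0||O_0|\le CN$ by Eq. (9). Since $|\partial_i\rho_\theta|\le2|\rho_0|$, the partial derivatives of the two landscapes are bounded by $CN$ and $CN|X|^2/n$. Restricting $\theta$ to a grid of mesh $1/(pN^3)$ therefore changes each minimum by at most $C/N$ in mean. The grid has $m$ points, with $q:=\log m\le Cp\log(pN)$.

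We use a soft minimum, as in Chernozhukov et al. (2013). The function $\Phi(x)=-\tau^{-1}\log\sum_ae^{-\tau x_a}$ is within $q/\tau$ of $\min_ax_a$. Given a $1$-Lipschitz test function, mollify it at scale $1/\tau$ and compose it with $\Phi$. The result $\phi$ satisfies $\sum_a|\partial_a\phi|\le1$ and $\sum_{a,b}|\partial_a\partial_b\phi|\le C\tau$.

The $L^q$ bounds of Lemma 13 below give $\mathbb E\max_a|B_a|\le Cq$ and $\mathbb E\max_{a,b}|\Gamma_{ab}|\le Cq^2$. The total error is thus at most $C(q/\tau+(q+\tau q^2)/N)$. Take $\tau=\sqrt{N/q}$. ∎

## D Proofs of the Main Results

### D.1 Moments of Traceless Contractions

In D.1 and D.2, $Y\sim\mu$ is independent of $X$. The contraction estimate in the next proof is also used by Cacciatori et al. (2026).

**Lemma 12.** *For $a=1,\dots,v$, let $M^{(a)}\in T_{j_a}\otimes T_{j_a}$ with $j_a\ge1$, and suppose $d=\sum_aj_a\le2k$. Let $M$ be obtained from $\bigotimes_aM^{(a)}$ by any permutation of the column slots. Put*
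$$\Psi(X,Y)=\langle M,Z_1\otimes\dots\otimes Z_d\rangle,\qquad Z_i\in\{X,Y\}.$$
*Then, for $q\ge2$ and $0\le i\le d$,*
$$\big\||\nabla^i\Psi|\big\|_q\le C_k\,q^{(d-i)/2}\prod_a|M^{(a)}|,$$
*where $\nabla$ is taken on $\mathbb M\times\mathbb M$. If $v=1$, then $\mathbb E\Psi=0$.*

*Proof.* By Wick's formula and Eq. (7), $\mathbb EX^{\otimes2l}=\sum_\pi e_\pi\otimes e_\pi$. By (F1), $\mathbb EU^{\otimes2l}$ is the orthogonal projection onto the span of the $e_\pi$. The odd moments that occur below vanish.

The inner product $\langle e_\pi,e_{\pi'}\rangle$ is a product of traces of elements of $\pm\mathcal J$, one for each cycle formed by the two pairings. It equals $n^l$ if $\pi=\pi'$, and has modulus at most $n^{l-1}$ otherwise. For $l\le2k$ and $N\ge N_0(k)$, inverting this Gram matrix gives
$$\mathbb EY^{\otimes2l}=\sum_{\pi,\pi'}c_{\pi\pi'}\,e_\pi\otimes e_{\pi'},\qquad|c_{\pi\pi'}|\le2.$$

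Up to a constant factor, we may differentiate on $\operatorname{End}V$ in place of $\mathbb M$. Then $\nabla^i\Psi$ is a sum of at most $d^i$ tensors, each obtained by omitting $i$ of the factors $Z_1,\dots,Z_d$. By the moment formulas, the expected squared norm of such a tensor is a sum of at most $C_k$ terms with bounded coefficients. Each term is a complete contraction of two copies of every $M^{(a)}$. Every edge of the contraction carries an element of $\mathcal J$, and joins either two row slots or two column slots.

If an edge joins two slots of the same copy, the term vanishes by tracelessness. Otherwise, absorb the orthogonal maps into the tensors. Contract the tensors one at a time, always along all edges joining the new tensor to the earlier ones. Each step is a matrix product, and $|AB|\le|A||B|$. The term therefore has modulus at most $\prod_a|M^{(a)}|^2$. This proves the case $q=2$.

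The same expansion gives $\mathbb E\Psi=0$ when $v=1$, since then every edge joins the tensor to itself. Finally, (F2) applied to $|\nabla^i\Psi|$ gives
$$\big\||\nabla^i\Psi|\big\|_q\le\big\||\nabla^i\Psi|\big\|_2+C\sqrt q\,\big\||\nabla^{i+1}\Psi|\big\|_q.$$
Downward induction from $i=d$ completes the proof. ∎

### D.2 Reduction from Haar to Gaussian Matrices

**Lemma 13.** *Let $f=(f_1,\dots,f_m)$ be harmonic of degree at most $k$. Put $\hat\sigma_a^2=\operatorname{Var}f_a(X)$ and $Z_s=\sqrt s\,Y+\sqrt{1-s}\,X$. For each $0<s<1$ there are random variables $B_a$ and $\Gamma_{ab}$ such that, for every $\phi\in C^2$ with bounded Hessian,*
$$\frac d{ds}\mathbb E\phi(f(Z_s))=\frac1N\mathbb E\Big[\sum_a\partial_a\phi(f(Z_s))B_a+\sum_{a,b}\partial_a\partial_b\phi(f(Z_s))\Gamma_{ab}\Big].$$
*They satisfy $\mathbb EB_a=0$ and, for $q\ge2$,*
$$\|B_a\|_q\le C_kq^{k/2}\hat\sigma_a,\qquad\|\Gamma_{ab}\|_q\le C_kq^k\hat\sigma_a\hat\sigma_b.$$

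*Proof.* Let $A$ run over an orthonormal basis of the anti-Hermitian matrices. The curves $Ye^{uA/\sqrt n}$ are unit-speed geodesics of $\mathcal M$, and
$$\sum_AA^2=-\frac{\dim G}NI=-\frac{n+\beta-2}2I.$$
The projection onto the tangent space at $Y$ is $B\mapsto\frac12(B-YB^\dagger Y/n)$. Summing second derivatives along these geodesics gives
$$2\Delta_{\mathcal M}F=\Delta F-\frac1n\mathcal S_YF-\frac{n+\beta-2}n(Y,\nabla F),\qquad\mathcal S_YF:=\sum_e\nabla^2F[E_e,YE_e^\dagger Y].$$
The left side has mean zero under $\mu$. Therefore
$$\mathbb E(Y,\nabla F)=\mathbb E\Delta F-\frac{\mathbb E[\mathcal S_YF+(\beta-2)\Delta F]}{n+\beta-2}.$$

Now let $F=\phi\circ f$. The derivative of $\mathbb EF(Z_s)$ is $\frac12\mathbb E(Y/\sqrt s-X/\sqrt{1-s},\nabla F(Z_s))$. Apply the last identity in $Y$, and Gaussian integration by parts in $X$. The leading terms cancel, leaving
$$\frac d{ds}\mathbb EF(Z_s)=-\frac{\mathbb E[\mathcal S_YF(Z_s)+(\beta-2)\Delta F(Z_s)]}{2(n+\beta-2)}.$$
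Put $c_N=-N/(2(n+\beta-2))$. Since $\Delta f_a=0$, the chain rule gives the stated formula with
$$B_a=c_N\mathcal S_Yf_a,\qquad\Gamma_{ab}=c_N\sum_e(\nabla f_a,E_e)(\nabla f_b,YE_e^\dagger Y)+c_N(\beta-2)(\nabla f_a,\nabla f_b).$$
All derivatives here are evaluated at $Z_s$.

By Eq. (7), in real coordinates,
$$\sum_e(E_e)_{ij}(YE_e^\dagger Y)_{i'j'}=\sum_{J\in\mathcal J}(JY)_{ij'}(YJ^{\mathsf T})_{i'j}.$$
Thus the sum over $e$ inserts two copies of $Y$ and exchanges two column slots. The maps $J$ can be absorbed into a coefficient tensor without changing its norm or its tracelessness.

Expand $Z_s$ in $X$ and $Y$. Then $B_a$ is a combination of at most $C_k$ functions from Lemma 12, with bounded coefficients, $v=1$ and $d\le k$. The first part of $\Gamma_{ab}$ is such a combination with $v=2$ and $d\le2k$. The second part is bounded using the case $i=1$ of that lemma and Hölder's inequality. Finally, Eq. (8) bounds the norms of the nonconstant coefficient tensors of $f_a$ by $\hat\sigma_a$. ∎

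Since $\mathbb EB_a=0$, we may subtract $\partial_a\phi(f(0))$ from $\partial_a\phi(f(Z_s))$ in Lemma 13. Lemma 12 gives $\|f_a(Z_s)-f_a(0)\|_2\le C_k\hat\sigma_a$. Applying Cauchy–Schwarz and integrating in $s$ yields
$$|\mathbb E\phi(f(Y))-\mathbb E\phi(f(X))|\le\frac{C_k}N\,\sup|\nabla^2\phi|\,\sum_a\hat\sigma_a^2.\tag{12}$$

*Proof of Proposition 6.* The space $T_j^\perp$ is spanned by tensors having some $J\in\mathcal J$ in two slots. On $\mathcal M$ we have $YJY^{\mathsf T}=Y^{\mathsf T}JY=nJ$. Hence the part of a coefficient tensor orthogonal to $T_j\otimes T_j$ contributes, on $\mathcal M$, a polynomial of degree at most $j-2$. Induction on the degree gives existence.

The means agree by Lemma 12 and Eq. (8). The variance estimate is Eq. (12) with $\phi(x)=(x-M_0)^2$. In particular, a harmonic polynomial that vanishes on $\mathcal M$ has Gaussian mean and variance zero. This gives uniqueness. ∎

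### D.3 A Polynomial Partition of Unity

Let $f:\mathcal M\to\mathbb R^m$ be a balanced polynomial of degree at most $k$. Let $\Lambda\ge0$ be a function on $\mathcal M$ such that
$$|f(Y')-f(Y)|\le\Lambda(Y)\max(s,s^k)\quad\text{whenever }\operatorname{dist}(Y,Y')\le s.\tag{13}$$
Fix an integer $h\ge1$ and a number $\Lambda_0>0$, and put
$$l=2hk+2,\qquad\kappa=l\sqrt{8/t},\qquad\delta=\Lambda_0\kappa.$$
Tile $\mathbb R^m$ by a grid of half-open cubes $Q_z$ with side $\delta$ and centers $z$. Set
$$g_z=\mathbf 1\{f\in Q_z\},\qquad w_z=1+|f-z|^{2h}/\delta^{2h}.$$

**Lemma 14.** *Assume $t\ge8l^2$, and also $t<N/2$ if $\mathbb F=\mathbb R$. There are balanced polynomials $P_z$ of degree at most $t/2$, only finitely many of them nonzero, with the following properties.*

1. *$\sum_zP_z=1$ on $\mathcal M$, and $\mathbb E_\mu P_z=\mathbb E_\mu g_z$.*
2. *$\mathbb E_\mu(\sum_{z\in\mathcal I}P_z)^2\le\mathbb E_\mu\sum_{z\in\mathcal I}g_z$ for every set $\mathcal I$ of centers.*
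3. *For some $K=K(k,m)\ge1$ and every $\epsilon$-approximate $t$-design $\nu$, including $\mu$,*
$$\mathbb E_\nu[w_zP_z^2]\le K^{2h}\,\mathbb E_\mu\big[g_z(1+\Lambda/\Lambda_0)^{2h}\big].$$

*Proof.* **Construction.** Let $S$ have density proportional to $(\sin u/u)^l$. Its characteristic function vanishes outside $(-l,l)$. The normalizing integral is at least $l^{-1/2}$, as one sees by restricting to $|u|\le l^{-1/2}$. Hence
$$\mathbb E\max(1,|S|)^{2hk}\le1+2\sqrt l\le3\sqrt l.\tag{14}$$
Define
$$\Pi=\mathbb E_S\cos\big(\kappa S\sqrt{-\Delta_{\mathcal M}}\big),\qquad P_z=\Pi g_z.$$
The operator $\Pi$ is a self-adjoint contraction that fixes constants. This gives properties 1 and 2. It also annihilates every eigenspace of $-\Delta_{\mathcal M}$ with eigenvalue at least $(l/\kappa)^2=t/8$.

**Degree.** We check that every weight $\lambda$ occurring in $g_z$ has eigenvalue at least $|\lambda|_1/4$.

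- Over $\mathbb R$, the expression in (F3) is at least $\frac12\sum_i|\lambda_i|(N+1-2i)$. By Chebyshev's sum inequality, this is at least $N|\lambda|_1/4$.
- Over $\mathbb H$, the same inequality gives the lower bound $N|\lambda|_1$.
- Over $\mathbb C$, phase invariance of $g_z$ forces $\sum_i\lambda_i=0$. The expression is then at least $\frac12\sum_{i,j}|\lambda_i-\lambda_j|\ge N|\lambda|_1/2$.

Dividing by $n$ proves the claim. Thus $P_z$ has degree at most $t/2$.

**Localization.** For a continuous $w\ge0$, let $w^{(s)}(Y)$ be its maximum on the closed ball of radius $|s|$ about $Y$. Write $C_s=\cos(s\sqrt{-\Delta_{\mathcal M}})$. By (F4), the restriction of $C_sg$ to $\{w>a\}$ depends only on the restriction of $g$ to $\{w^{(s)}>a\}$. Consequently,
$$\mathbb E_\mu\big[\mathbf 1\{w>a\}(C_sg)^2\big]\le\mathbb E_\mu\big[\mathbf 1\{w^{(s)}>a\}g^2\big].$$
Integrating over $a>0$ gives $\mathbb E_\mu[w(C_sg)^2]\le\mathbb E_\mu[w^{(s)}g^2]$.

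Where $g_z=1$, Eq. (13) and $\kappa\le1$ give
$$w_z^{(\kappa S)}\le1+\Big(\frac{\sqrt m}2+\frac\Lambda{\Lambda_0}\max(1,|S|)^k\Big)^{2h}\le2m^h\Big(1+\frac\Lambda{\Lambda_0}\Big)^{2h}\max(1,|S|)^{2hk}.$$
By Jensen's inequality and Eq. (14),
$$\mathbb E_\mu[w_zP_z^2]\le6m^h\sqrt l\;\mathbb E_\mu\big[g_z(1+\Lambda/\Lambda_0)^{2h}\big].\tag{15}$$

**Balance.** Average each polynomial $P_z$ over the signs or phases in the definition of balance. When those scalars lie in $G$, this does not change $P_z$ on $\mathcal M$.

The remaining case is $\mathrm{SO}(N)$ with $N$ odd, where averaging takes the even part. By (F1), odd polynomials of degree at most $2t<N$ have mean zero. Taking even parts therefore preserves means, and does not increase the left side of property 2 or of Eq. (15). Nor does it increase $\|\sum_zP_z-1\|_2=0$. All the conclusions so far are preserved.

**Transfer to $\nu$.** The polynomial $w_zP_z^2$ is a sum of squares of balanced polynomials of degree at most $t/2+hk\le t$. By Eq. (5), its mean under $\nu$ is at most twice its mean under $\mu$. Property 3 now follows from Eq. (15). ∎

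### D.4 Reduction from Designs to Haar Measure

*Proof of Theorem 7.* Consider first one sector, with $\sigma=1$. We may assume $t\le N/3$. Indeed, a design of higher order is also a design of order $\lfloor N/3\rfloor$, and the resulting errors are absorbed by the terms in $N$.

By Taylor's formula, Eq. (13) holds with $\Lambda=\sum_{j=1}^k|\nabla^j\hat f|$. Lemma 12, Eq. (8) and Proposition 6 give $\|\Lambda\|_{2h}\le C_kh^{(k-1)/2}$. Take $\Lambda_0=\|\Lambda\|_{2h}$ in Lemma 14, and put $R=\sum_zw_zP_z^2$. Then
$$\delta\le\frac{Ch^{(k+1)/2}}{\sqrt t},\qquad\mathbb E_\mu R\le(2K)^{2h},\qquad\mathbb E_\nu R\le(2K)^{2h}.\tag{16}$$

**Smooth test functions.** Suppose $|\nabla\phi|\le L_1$ and $|\nabla^2\phi|\le L_2$. We claim that
$$|\mathbb E_\nu\phi(f)-\mathbb E_\mu\phi(f)|\le CL_2/t+\epsilon L_1.\tag{17}$$
Take $h=m+2$, and suppose first that $t\ge8l^2$. Let $\phi_z$ be the affine Taylor polynomial of $\phi$ at $z$. Then $H=\sum_zP_z\phi_z(f)$ is a balanced polynomial of degree at most $t$. Since $\sum_zP_z=1$, we have pointwise on $\mathcal M$
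$$|\phi(f)-H|\le L_2\sum_z|P_z||f-z|^2\le L_2R^{1/2}\Big(\sum_z\frac{|f-z|^4}{w_z}\Big)^{1/2}\le CL_2\delta^2R^{1/2}.$$
The lattice sum converges because $2h-4>m$.

By Eq. (16), $\phi(f)-H$ has norm at most $CL_2/t$ in both $L^2(\mu)$ and $L^2(\nu)$. In particular, $(\operatorname{Var}_\mu H)^{1/2}\le L_1+CL_2/t$. Applying Eq. (6) to $H$ proves Eq. (17).

If $k\le t<8l^2$, let $H$ be the affine Taylor polynomial of $\phi$ at $\mathbb E_\mu f$, evaluated at $f$. Eq. (5) gives $\mathbb E_\nu|f-\mathbb E_\mu f|^2\le2$, and Eq. (17) again follows from Eq. (6).

Together, Eqs. (12) and (17) give
$$|\mathbb E_\nu\phi(f)-\mathbb E\phi(\hat f(X))|\le CL_2(1/N+1/t)+\epsilon L_1.\tag{18}$$

**Lévy–Prokhorov distance.** We may assume that $t$ exceeds a large constant. Take $h=\max(m+1,\lceil\log t\rceil)$, so that $t\ge8l^2$, and put $L=(2eK)^2$. Given a Borel set $A$, let $P$ be the sum of the $P_z$ with $\operatorname{dist}(z,A)\le L\delta$. Where $f\in A$,
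$$(1-P)^2\le R\sum_{z:\,|z-f|>L\delta}w_z^{-1}\le CRL^{-(2h-m-1)}\le CRL^{-h}.$$
Eq. (16) then gives $\mathbb E_\nu[\mathbf 1\{f\in A\}(1-P)^2]\le Ce^{-2h}\le C/t^2$. By the triangle inequality in $L^2(\nu)$, Eq. (5) and property 2 of Lemma 14,
$$\nu(f\in A)^{1/2}\le\Big((1+\epsilon)\,\mu\big(f\in A^{(L+\sqrt m)\delta}\big)\Big)^{1/2}+\frac Ct.$$
The laws of $f$ under $\nu$ and $\mu$ are therefore within $C\delta+\epsilon+C/t$ in $d_{\rm LP}$.

Next, mollification gives a function $\phi$ with $\mathbf 1_A\le\phi\le\mathbf 1_{A^\eta}$ and $|\nabla^2\phi|\le C\eta^{-2}$. Take $\eta=N^{-1/3}$ in Eq. (12). This shows that the Haar and Gaussian laws are within $CN^{-1/3}$ in $d_{\rm LP}$.

**Several sectors.** Sectors with $\sigma_\alpha=0$ are constant. Replace the others one at a time, conditioning on the rest. A test function for $d_2$, viewed as a function of $f_\alpha/\sigma_\alpha$, has $L_1=\sigma_\alpha/\sigma$ and $L_2=\sigma_\alpha^2/\sigma^2$. Summing Eq. (18) gives Eq. (10). Summing Eq. (12) alone gives the statement for Haar initialization.

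Finally, $d_{\rm LP}$ is subadditive under independent sums, and does not increase under multiplication by $\sigma_\alpha/\sigma\le1$. This gives Eq. (11). ∎

*Remark.* For Eq. (1) divided by $\sigma$, the gradient of the harmonic extension is $2\rho_0ZO_0/(n\sigma)$. If the inputs are states, $O$ is bounded and $1/\sigma=O(N^{0.99})$, then $\Lambda$ is $O(N^{-0.01})$-Lipschitz. By (F2), $\|\Lambda\|_{2h}=O(1)$ for $h=O(\log N)$. Hence $\delta=O(\log t/\sqrt t)$, as stated in Section 4.

### D.5 Distribution Functions

*Proof of Theorem 8.* We may assume that $\rho_0$ and $O_0$ are nonzero. Let $f(Z)=\operatorname{Tr}(\rho_0ZO_0Z^\dagger)/(n\sigma)$ be the standardized loss.

**Density bounds.** The Haar law of $f$ is unchanged if we take $\rho$ diagonal. The diagonal entries of $UOU^\dagger$ are differences of traces of leading principal submatrices. By (F5), and by approximation when $O$ has repeated eigenvalues, the Haar law of $f$ is log-concave. Its density is therefore at most one. By Eq. (9), $f(X)$ is an affine combination of independent exponential variables. It is also log-concave, and has density at most two.

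**Designs versus Haar measure.** Along the unit-speed geodesic $Ye^{uA/\sqrt n}$, the second derivative of $f$ at $u=0$ is
$$\frac1{n\sigma}\operatorname{Tr}\big(U^\dagger\rho_0U[A,[A,O_0]]\big).$$
Its modulus is at most $4\|\rho_0\|_{\rm op}\|O_0\|_{\rm op}/(n\sigma)\le C$, by Eq. (9). Thus the Riemannian Hessian of $f$ has bounded operator norm. Eq. (13) then holds with $\Lambda=\gamma+C$, where $\gamma=|\nabla_{\mathcal M}f|$. Also $\Delta_{\mathcal M}f=-f$, by (F3) with $\lambda=(1,0,\dots,0,-1)$.

We may assume $t\ge800$. Apply Lemma 14 with $k=h=2$ and $\Lambda_0=1$, so that $\delta=\sqrt{800/t}$. Let $\psi(x)=\int_{-\infty}^x\mathbf 1_{Q_z}$, which takes values in $[0,\delta]$. Integration by parts and Lemma 12 give
$$\mathbb E_\mu[g_z\gamma^4]=-\mathbb E_\mu\big[\psi(f)\operatorname{div}(\gamma^2\nabla_{\mathcal M}f)\big]\le\delta\,\mathbb E_\mu[\gamma^2(|f|+C)]\le C\delta.$$
The density bound gives $\mathbb E_\mu g_z\le\delta$. Property 3 of Lemma 14 therefore yields
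$$\mathbb E_\nu[w_zP_z^2]\le C\delta\quad\text{for every }z.\tag{19}$$

Let $D=d_{\rm K}(\ell_\nu,\ell_\mu)$. Under $\nu$, the variable $f$ lies in any interval of length $\delta$ with probability at most $\delta+2D$.

Fix $x\in\mathbb R$, choose the grid so that $x$ is an endpoint of a cell, and put $P=\sum_{z<x}P_z$. By Eq. (6) and properties 1 and 2, $|\mathbb E_\nu P-\mu(f\le x)|\le\epsilon$. Moreover,
$$|\mathbf 1\{f\le x\}-P|\le\sum_z|P_z|\,\mathbf 1\{|f-z|\ge|x-z|\}.$$
If $|x-z|=(j+\frac12)\delta$ with $j\ge0$, summing over cells gives
$$\mathbb E_\nu\big[w_z^{-1}\mathbf 1\{|f-z|\ge|x-z|\}\big]\le C(\delta+2D)(1+j)^{-3}.$$
Apply Cauchy–Schwarz and Eq. (19) to each $z$. Since $\sum_j(1+j)^{-3/2}$ converges, taking the supremum over $x$ gives
$$D\le\epsilon+C\sqrt{\delta(\delta+2D)}.$$
Hence $D\le2\epsilon+C\delta$.

**Haar measure versus the Wishart process.** Let $D'=\sup_{0\le s\le1}d_{\rm K}(f(Z_s),f(X))$. For $1/N\le\eta\le1$, approximate a step function from above or below by a smooth $\phi$. Choose it so that $\phi'$ and $\phi''$ are bounded by $C\eta^{-2}$ and supported in an interval of length $\eta$. The variable $f(Z_s)$ lies in that interval with probability at most $2\eta+2D'$.

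Lemma 13 and Hölder's inequality with $q=\log N$ now give
$$D'\le2\eta+\frac{Cq^2}{N\eta^2}(\eta+D')^{1-1/q}\le2\eta+\frac{C\log^2N}{N\eta^2}(\eta+D').$$
Taking $\eta$ to be a large constant multiple of $\log N/\sqrt N$ gives $D'\le C\eta$. ∎

### D.6 Optimality

*Proof of Theorem 9.* Write $U^\dagger\rho U=uu^\dagger$, and let $u_\pm$ be the components of $u$ in the two eigenspaces of $O$. Then $\ell=|u_+|^2-|u_-|^2$. Under Haar measure, its density is proportional to $(1-x^2)^{N/2-1}$ on $[-1,1]$. Its variance is $\sigma^2=1/d$, where $d=N+1$.

**The term $1/N$.** The odd moments of $\ell_\mu/\sigma$ vanish. Uniformly in $j$, its moment of order $2j$ is
$$(2j-1)!!\prod_{i=0}^{j-1}\Big(1+\frac{2i}d\Big)^{-1}=(2j-1)!!\Big(1-\frac{j(j-1)}d+O\Big(\frac{j^4}{d^2}\Big)\Big).$$
For $|y|\le2$, its characteristic function is therefore $\varphi(y)=e^{-y^2/2}(1-y^4/(4d))+O(d^{-2})$. Hence
$$|\varphi(1)|^4-|\varphi(2)|=3e^{-2}/d+O(d^{-2}).$$

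The characteristic function $\varphi_\xi$ of an infinitely divisible law satisfies $|\varphi_\xi(1)|^4\le|\varphi_\xi(2)|$. This follows from the Lévy–Khintchine formula and the inequality $1-\cos2x\le4(1-\cos x)$. For $y=1,2$ we have $|\varphi(y)-\varphi_\xi(y)|\le8\,d_2(\ell_\mu/\sigma,\xi)$. It follows that $d_2(\ell_\mu/\sigma,\xi)\ge c/N$.

**The term $1/t$.** The preceding step covers $t>N$, so assume $t\le N$. We embed a Gauss quadrature rule in a design, following the idea of Hung (2026).

Let $Q$ be balanced of degree at most $2t$. Average $Q$ under left multiplication by the stabilizer of $\rho$. By the first fundamental theorem for unitary groups (Goodman and Wallach, 2009, Ch. 5), the result is a polynomial of degree at most $t$ in $uu^\dagger$. Now average under right multiplication by the stabilizer of $O$. This gives a polynomial of degree at most $t$ in $|u_\pm|^2=(1\pm\ell)/2$. The two stabilizers together act transitively on each level set of $\ell$. Thus $\mathbb E_\mu[Q\mid\ell=x]$ is a polynomial of degree at most $t$ in $x$.

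Draw $x$ from the $t$-point Gauss rule for the law of $\ell_\mu$. Then draw $U$ from Haar measure conditioned on $\ell=x$. The resulting law $\nu$ is an exact $t$-design.

The nodes of the rule are the zeros of the Gegenbauer polynomial $C_t^{(a)}$, with $a=(N-1)/2$. The function $v(\vartheta)=\sin^a\vartheta\;C_t^{(a)}(\cos\vartheta)$ solves (Szegő, 1975, Sec. 4.7)
$$v''+\Big((t+a)^2-\frac{a(a-1)}{\sin^2\vartheta}\Big)v=0.$$
The coefficient of $v$ is at most $3tN$. By Sturm's comparison theorem, consecutive zeros are at least $\pi/\sqrt{3tN}$ apart in $\vartheta$. At most $b=\lceil1+\sqrt{3t}\rceil$ nodes therefore satisfy $|x|\le\sigma$.

Divide $[-1,1]$ into $2b$ equal intervals. At least $b$ of them contain no atom of $\ell_\nu/\sigma$ in their interior. On each of these, place a translate of a fixed smooth nonnegative bump, rescaled to width $1/b$ and height $c/b^2$. Their sum $\phi$ is a test function for $d_2$, and $\mathbb E\phi(\ell_\nu/\sigma)=0$. The density of $\ell_\mu/\sigma$ is bounded below on $[-1,1]$ by a positive absolute constant. Hence $d_2(\ell_\nu/\sigma,\ell_\mu/\sigma)\ge c/t$.

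**The term $\epsilon$.** The law $\nu'=(1+\epsilon\operatorname{sgn}\ell)\mu$ satisfies Eq. (5) for every $t$. The test function $\arctan$ shows that $d_2(\ell_{\nu'}/\sigma,\ell_\mu/\sigma)\ge c\epsilon$.

By the triangle inequality, the loss under one of the designs $\mu,\nu,\nu'$, divided by $\sigma$, is at distance at least $\frac c2\max(1/N,1/t,\epsilon)$ from $\xi$. ∎
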